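# Multistage Min-Cut under Uncertainty: A Tight Robust Ratio and a Constant Stochastic Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** Golovin, Goyal, Polishchuk, Ravi and Sysikaski approximate two-stage min-cut within 2 under the robust objective and within 4 under the stochastic objective. We ask which objective is the harder one when the terminals are revealed over $T$ stages, along an explicitly given scenario tree.

Let $\rho_1=1$ and $\rho_{T+1}=1/(1-\exp(-1/\rho_T))$, so that $\rho_T=T/2+O(\log T)$. We give a $(1+\varepsilon)\rho_T$-approximation for the robust problem, and show that its natural LP has integrality gap exactly $\rho_T$. Under the Small-Set Expansion Hypothesis, this ratio is optimal for every fixed $T$ when scenarios are sets of terminals. With one terminal per scenario, the same hypothesis rules out ratios below $\rho_{T-1}$.

For the stochastic problem on undirected graphs, in contrast, we give a randomized 48-approximation for any number of stages. A second randomized algorithm also handles directed graphs. Its ratio is at most $2\ln(T+1)$, and is below $\rho_T$ for all $T\ge3$.

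## 1 Introduction

In a two-stage min-cut problem, edges can be deleted cheaply before we learn which terminal must be separated from a root, or at a higher price afterwards. Golovin et al. [3] give constant-factor approximations for both the worst-case and the expected cost. They show that a factor of at most two is lost if every scenario is served entirely within one stage. In their analysis the stochastic objective is the harder one, and it costs a further factor of two.

Information often arrives in more than two steps. A solution can then assemble a cut from pieces bought at many different times, and a two-stage argument applied repeatedly loses a factor at every step. It is natural to ask whether these losses must accumulate, and whether the stochastic problem remains the harder one.

We show that the order reverses. Under a standard complexity hypothesis, each additional stage adds about $1/2$ to the best achievable robust ratio. The stochastic ratio on undirected graphs stays bounded.

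### 1.1 Model and Notations

We are given a graph $G=(V,E)$, undirected or directed, with positive edge costs $c$ and a root $r$. We are also given an explicit *scenario tree* with top node $o$, in which every path from $o$ to a leaf has $T$ nodes. We write $a\preceq b$ if $a$ is an ancestor of $b$ or $a=b$. Leaves have *height* 1, and $o$ has height $T$. Each node $a$ has an inflation factor $\sigma_a>0$. Each leaf $\ell$, also called a *scenario*, has a terminal set $S_\ell\subseteq V\setminus\{r\}$. All data are rational.

A *strategy* buys a set $F_a\subseteq E$ at each node $a$ so that, for every leaf $\ell$, the set $\bigcup_{a\preceq\ell}F_a$ meets every path from $S_\ell$ to $r$.

**Robust problem.** The objective is to minimize
$$\max_\ell\ \sum_{a\preceq\ell}\sigma_a\,c(F_a).\tag{1.1}$$

**Stochastic problem.** The leaves have probabilities $p_\ell>0$, and the objective is to minimize the expected cost
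$$\sum_a w_a\,c(F_a),\qquad\text{where } w_a=\sigma_a\sum_{\ell\succeq a}p_\ell .\tag{1.2}$$

The min-cut problems of [3] are the case of undirected $G$, $T=2$ and $|S_\ell|=1$.

**The natural LP.** This relaxation has a vector $x_a\in\mathbb R_+^E$ for each node. It requires every $S_\ell$–$r$ path to have length at least 1 under $\sum_{a\preceq\ell}x_a$, and it replaces $c(F_a)$ by $c\cdot x_a$ in the objective. Shortest paths give a separation oracle, so it can be solved in polynomial time.

To round this LP it suffices to treat directed graphs. Replace an undirected edge $e=uv$ by new vertices $e',e''$ and the arcs $ue'$, $ve'$, $e'e''$, $e''u$, $e''v$, each of cost $c(e)$. An LP solution carries over to the arcs $e'e''$ at the same cost. A directed strategy carries back at no greater cost if we buy $e$ whenever one of its five arcs is bought.

### 1.2 Our Contributions

Define $\rho_1=\gamma_1=1$ and
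$$\rho_{j+1}=\frac1{1-\exp(-1/\rho_j)},\qquad \gamma_{j+1}=\frac{\gamma_j}{1-\exp(-\gamma_j)}.\tag{1.3}$$

1. We give a deterministic $(1+\varepsilon)\rho_T$-approximation for the robust problem on undirected or directed graphs (Theorem 2.6).

2. The natural LP for the robust problem has integrality gap exactly $\rho_T$ (Corollary 3.2). Under the Small-Set Expansion Hypothesis, approximation within $\rho_T-\varepsilon$ is NP-hard for every fixed $T\ge2$, on undirected graphs with terminal sets (Theorem 3.4). With one terminal per scenario and $T\ge3$, the same holds for $\rho_{T-1}-\varepsilon$.

3. We give a randomized 48-approximation for the stochastic problem on undirected graphs, for any $T$ (Theorem 4.4).

4. We give a randomized $\gamma_T$-approximation for the stochastic problem on undirected or directed graphs (Theorem 5.2).

Running times are polynomial in $1/\varepsilon$ and in the input size, which includes the scenario tree. The randomized algorithms always return feasible strategies, and their guarantees hold in expectation.

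The first values of the two sequences, rounded, are as follows.

| $T$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\rho_T$ | 1.582 | 2.134 | 2.673 | 3.204 |
| $\gamma_T$ | 1.582 | 1.991 | 2.306 | 2.561 |

For $x>0$ we have $\frac1x+\frac12<\frac1{1-\exp(-x)}<\frac1x+\frac12+\frac x{12}$, which gives
$$\frac{T+1}2\le\rho_T\le\frac{T+1}2+\frac{\ln T}6 .$$
Also, $\gamma_{j+1}-\gamma_j=\gamma_j/(\exp(\gamma_j)-1)\le\exp(-\gamma_j/2)$. Hence $\exp(\gamma_j/2)$ grows by at most 1 per step, and $\gamma_T\le2\ln(T+1)$. For $j\ge2$ the increment $\gamma_{j+1}-\gamma_j$ is below $1/2$, so $\gamma_T<\rho_T$ for all $T\ge3$.

### 1.3 Related Work

Dhamdhere et al. [1] introduced two-stage min-cut and gave logarithmic approximations. To our knowledge, the ratios 2 and 4 of [3] are the best published for it. Hershkowitz et al. [6] apply the approximate formulation of [3] to an objective lying between the robust and the stochastic one. Our LP in Section 4 is a multistage descendant of that formulation.

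Gupta, Nagarajan and Ravi [4] treat two-stage robust min-cut in which every set of $k$ terminals is a scenario. The closest work on more stages is by Gupta, Nagarajan and Vazirani [5]. In their model, each stage may reveal any superset of the terminals of a prescribed size. They give an $O(\min\{T,\log|V|,\log\sigma_{\max}\})$-approximation for robust min-cut and conjecture that a constant is possible. Their scenario tree is implicit and symmetric, so neither our algorithms nor our lower bounds bear on that conjecture.

For multistage stochastic covering problems, Swamy and Shmoys [15] lose a factor proportional to the number of stages. Srinivasan [14] removes this factor for covering integer programs. A cut has exponentially many covering constraints, and these results do not give a constant for min-cut. We know of no earlier guarantee for min-cut that is independent of the number of stages and of the size of the graph.

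We borrow several ideas:

- Section 2 uses the time-expanded networks of Ford and Fulkerson [2]. Lemma 2.3(c) is in the spirit of expander trimming [13].
- The rounding in Section 4 is inspired by correlated rounding for metric labeling [8].
- Section 5 nests the exponential thresholds of randomized ski rental [7]. Its logarithmic ratio parallels that of Meyerson's parking permit problem [10].

**Outline.** Section 2 gives the robust algorithm, and Section 3 the matching lower bounds. Sections 4 and 5 give the two stochastic algorithms.

## 2 Multistage Robust Min-Cut

In this section $G$ is directed and has $n$ vertices.

To motivate the algorithm, suppose that $G$ is a single arc. We could choose thresholds that increase from stage to stage, and buy the arc once its accumulated LP length reaches the current threshold. A high threshold is cheap now but leaves little room for later stages.

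In a general graph, length that was bought early and left unused may become relevant later, when it is expensive to round. We need an invariant that prevents this.

### 2.1 Drained Graphs

Let $A\subseteq E$, let $z\in\mathbb Z_+^E$, and let $t\ge0$ be an integer. A *$t$-labeling* is a map $h:V\to\{0,\dots,t\}$ with $h(r)=t$. For an arc $e=(u,v)$, put
$$\psi_e(h)=\max\big\{h(v)-h(u),\ \min\{z(e),h(v)\}\big\}.$$
Note that $0\le\psi_e(h)\le h(v)$. Define
$$J(A,z,t)=\min_h\sum_{e\in A}c(e)\psi_e(h),\qquad \operatorname{vol}(A,z)=\sum_{e\in A}c(e)z(e),$$
where $h$ ranges over $t$-labelings. The function $J$ is nondecreasing in $z$. The constant labeling shows that $J(A,z,t)\le\operatorname{vol}(A,z)$.

**Definition 1** The pair $(A,z)$ is *$t$-drained* if $J(A,z,t)=\operatorname{vol}(A,z)$.

The name comes from viewing each arc as a full pipe of cross-section $c(e)$ and length $z(e)$, to be emptied into $r$ by time $t$. The proofs do not use this picture.

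**Lemma 2.1** *An optimal $t$-labeling can be found in time polynomial in $t$ and the input size.*

*Proof* Let $t\ge1$. Build a network on $V\times\{1,\dots,t\}$ and a sink, with source $(r,t)$ and infinite-capacity arcs from $(v,i+1)$ to $(v,i)$. For each $e=(u,v)\in A$ and each $i$, add an arc of capacity $c(e)$ leaving $(v,i)$. It enters $(u,i-z(e))$ if $i>z(e)$, and the sink otherwise.

The source sides of finite cuts are the sets $\{(v,i):i\le h(v)\}$ for $t$-labelings $h$. The number of arcs built for $e$ that leave such a set is
$$\min\{z(e),h(v)\}+\max\{0,\,h(v)-z(e)-h(u)\}=\psi_e(h).$$
So a minimum cut gives an optimal labeling. □

**Lemma 2.2** *If $(A,z)$ is $t$-drained, then every vertex that can reach $r$ in $(V,A)$ can do so by a path of $z$-length at most $t$.*

*Proof* Let $d(v)$ be the $z$-distance from $v$ to $r$ in $(V,A)$, and let $h=\max\{0,t-d\}$. The triangle inequality gives $\psi_e(h)\le z(e)$ for all $e\in A$.

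Suppose some vertex has finite distance greater than $t$. Its shortest path contains an arc $e=(u,v)$ with $d(v)\le t<d(v)+z(e)$. For this arc, $\psi_e(h)\le h(v)<z(e)$. Thus $J(A,z,t)<\operatorname{vol}(A,z)$, a contradiction. □

For $t\ge1$, fix an optimal $t$-labeling $h$ for $(A,z)$, and define
$$\begin{aligned}A^t&=\{e=(u,v)\in A:\ h(u)\ge1,\ h(v)>z(e)\},\\ F^t&=\{e=(u,v)\in A\setminus A^t:\ h(v)\ge1\}.\end{aligned}\tag{2.1}$$
The algorithm will buy $F^t$ and continue with $A^t$.

**Lemma 2.3** *The sets in (2.1) have the following properties.*

*(a) Every path to $r$ in $A\setminus F^t$ lies in $A^t$.*

*(b) $c(F^t)\le J(A,z,t)-J(A,z,t-1)$.*

*(c) The pair $(A^t,z)$ is $t$-drained.*

*Proof* Note first that $\psi_e(h)=h(v)$ for every $e=(u,v)\in A\setminus A^t$.

(a) An arc of $A\setminus(A^t\cup F^t)$ ends at a vertex with label 0. Since $h(r)\ge1$, any path in $A$ from there to $r$ contains an arc $(u,v)$ with $h(u)=0<h(v)$. That arc is in $F^t$.

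(b) Consider the $(t-1)$-labeling $h'=\max\{0,h-1\}$. On $F^t$ we have $\psi_e(h')\le h'(v)=\psi_e(h)-1$. On $A^t$ both labels drop by one, so $\psi_e$ does not increase. On the remaining arcs of $A$ it stays zero. Summing over $A$ proves (b).

(c) Let $g$ be any $t$-labeling, and let $k=\min\{g,h\}$. On $A\setminus A^t$ we have $\psi_e(k)\le k(v)\le\psi_e(h)$.

For $e=(u,v)\in A^t$, write $\psi_e(h)=z(e)+\Delta_e$, where $\Delta_e\ge0$. We claim that
$$\psi_e(k)\le\psi_e(g)+\Delta_e .$$
Clearly $\min\{z(e),k(v)\}\le\psi_e(g)$. If $k(u)=g(u)$, then $k(v)-k(u)\le\psi_e(g)$ as well. Otherwise $k(u)=h(u)$, and
$$k(v)-k(u)\le\min\{h(v)-h(u),\,g(v)\}\le\min\{z(e),g(v)\}+\Delta_e .$$
This proves the claim. Since $h$ is optimal,
$$0\le\sum_{e\in A}c(e)\big(\psi_e(k)-\psi_e(h)\big)\le\sum_{e\in A^t}c(e)\big(\psi_e(g)-z(e)\big).$$
As $g$ was arbitrary, $J(A^t,z,t)\ge\operatorname{vol}(A^t,z)$. □

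The next lemma shows that in a drained graph, only newly added length has to be paid for.

**Lemma 2.4** *Let $(A,z)$ be $s$-drained, let $y\in\mathbb Z_+^E$, and let $F^t$ be defined by (2.1) for the pair $(A,z+y)$. Then, for every integer $M>s$,*
$$\sum_{t=s+1}^Mc(F^t)\le c\cdot y .$$

*Proof* By Lemma 2.3(b), the sum is at most $J(A,z+y,M)-J(A,z+y,s)$. The first term is at most $\operatorname{vol}(A,z+y)$. The second is at least $J(A,z,s)=\operatorname{vol}(A,z)$. □

### 2.2 The Algorithm

---

**Algorithm $\mathcal A_{\rm Rob}$**

1. Compute an optimal solution $x$ of the natural LP.
2. Set $N=\lceil(n+1)T(1+1/\varepsilon)\rceil$, $M=N-nT$, and $y_a=\lfloor Nx_a\rfloor$ coordinatewise.
3. From the leaves upward, set $C_a=\sigma_a\,c\cdot y_a+C'_a$. Here $C'_a$ is the largest $C_b$ over the children $b$ of $a$, and $C'_a=0$ at a leaf.
4. Give $o$ the state $(E,0,0)$ and process the tree from the top. At a node $a$ of height $j$ with state $(A,z,s)$:
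   - Compute $A^t$ and $F^t$ for the pair $(A,z+y_a)$ and each $t=s+1,\dots,M-j+1$.
   - Choose the $t$ that minimizes the following expression, omitting its second term at a leaf:
$$\sigma_a\,c(F^t)+\frac{\rho_{j-1}C'_a}{M-j+2-t}.\tag{2.2}$$
   - Buy $F_a=F^t$, and give every child the state $(A^t,z+y_a,t)$.

**Fig. 1** Algorithm for multistage robust min-cut

---

A node of height $j$ always receives $s\le M-j$, so the range of $t$ is nonempty. The initial pair $(E,0)$ is 0-drained. By Lemma 2.3(c), the pair $(A,z)$ is therefore $s$-drained in every state $(A,z,s)$.

**Lemma 2.5** *Let $a$ have height $j$ and state $(A,z,s)$, and put $m=M-j+1-s$. In every scenario below $a$, the cost paid from $a$ onward is at most $\rho_jC_a/m$.*

*Proof* We use induction on $j$. By the induction hypothesis for the children, the cost is at most the value of (2.2) at the chosen $t$. It therefore suffices to bound the expectation of (2.2) for a random $t$.

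Let $\tau$ be uniform on $(0,m/\rho_j]$, and let $t=s+\lceil\tau\rceil$. This $t$ lies in the permitted range, and takes each value with probability at most $\rho_j/m$. By Lemma 2.4,
$$\mathbb E\,[\sigma_a\,c(F^t)]\le\frac{\rho_j}m\,\sigma_a\,c\cdot y_a .$$
This settles the case $j=1$.

For $j\ge2$, we have $M-j+2-t=m+1-\lceil\tau\rceil\ge m-\tau$. By (1.3),
$$\mathbb E\Big[\frac{\rho_{j-1}}{m-\tau}\Big]=\frac{\rho_j\,\rho_{j-1}}m\,\ln\frac1{1-1/\rho_j}=\frac{\rho_j}m .$$
So the expectation of (2.2) is at most $(\rho_j/m)(\sigma_a\,c\cdot y_a+C_a')=\rho_jC_a/m$. □

**Theorem 2.6** *Algorithm $\mathcal A_{\rm Rob}$ runs in polynomial time and returns a strategy whose worst-case cost is at most $(1+\varepsilon)\rho_T$ times the value of the natural LP.*

*Proof* Fix a leaf $\ell$ and let $z=\sum_{a\preceq\ell}y_a$. Every $S_\ell$–$r$ path has $z$-length at least $N-(n-1)T>M$.

Suppose such a path avoids all arcs bought in scenario $\ell$. By Lemma 2.3(a), applied at each stage, it lies in the set $A^t$ chosen at $\ell$. The pair $(A^t,z)$ is $t$-drained with $t\le M$, which contradicts Lemma 2.2. Hence the output is feasible.

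At $o$ we have $m\ge N-(n+1)T\ge N/(1+\varepsilon)$, and $C_o$ is at most $N$ times the LP value. Lemma 2.5 now gives the cost bound. Each node needs at most $N$ applications of Lemma 2.1. □

## 3 Lower Bounds for Multistage Robust Min-Cut

We first construct instances on trees in which averaging several strategies is much better than using any single one. We then build graphs in which such an average can be realized if a hidden partition exists, and cannot be realized if the graph expands.

### 3.1 Special Case: G is a Tree

Let $G$ be an undirected tree, with one terminal per scenario. A *split strategy* buys an amount $\xi_a(e)\ge0$ of each edge $e$ at each node $a$, and pays $\sigma_ac(e)\xi_a(e)$ for it. In every scenario $\ell$, some single edge $e$ on the terminal's path to $r$ must be *completed*, meaning that $\sum_{a\preceq\ell}\xi_a(e)\ge1$. Every strategy is a split strategy.

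**Lemma 3.1** *For every $T$ and every $R<\rho_T$, there is a $T$-stage instance on a tree, with one terminal per scenario, such that:*

*(i) some finite list of strategies has average cost at most 1 in every scenario;*

*(ii) every split strategy has worst-case cost at least $R$.*

*The inflation factors depend only on the stage, and increase from $\sigma_o=1$.*

*Proof* For $T=1$, take one edge of cost 1. For the induction step, let $I$ be a $(T-1)$-stage instance with these properties for a rational $R>0$.

Fix rationals $\lambda>1$ and $\eta\in(0,1)$, and a positive integer $k$. Put $\lambda_i=1+i(\lambda-1)/k$ for $i=0,\dots,k$. Join a new root $r$ to vertices $v_0,\dots,v_k$ by edges $e_0,\dots,e_k$, where
$$c(e_0)=R\lambda,\qquad c(e_i)=R(\lambda-1)/k\quad(i\ge1).$$
Choose integers $\Lambda>1$ and $L$ such that $\eta\Lambda c(e_i)\ge R\lambda$ for all $i$, and $L\ge\Lambda R\lambda/\eta$.

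At each $v_i$, attach $L$ copies of the graph of $I$ by their roots, with costs multiplied by $\lambda_i/\Lambda$. The new top node of the scenario tree has inflation 1 and one child per copy. This child is the top of that copy's scenario tree, whose inflation factors are multiplied by $\Lambda$.

*Upper bound.* In the first stage, buy each $e_i$ with probability $1-1/\lambda_i$. If a copy at $v_i$ is revealed and $e_i$ was not bought, follow a uniformly random strategy from the list for $I$. In every scenario the expected cost is at most
$$1+\frac{R(\lambda-1)}k\sum_{i=1}^k\Big(1-\frac1{\lambda_i}\Big).\tag{3.1}$$
All probabilities are rational, so this distribution is the average of a finite list. As $k\to\infty$, the bound (3.1) tends to $1+R(\lambda-1-\ln\lambda)$.

*Lower bound.* We show that every split strategy has worst-case cost at least
$$(1-\eta)R\lambda-\eta.\tag{3.2}$$
We may assume that its worst-case cost is below $(1-\eta)R\lambda$. Call $e_i$ *open* if less than $1-\eta$ of it is bought in the first stage. Then $e_0$ is open. Let $i$ be the largest open index.

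The edges with larger indices cost at least $(1-\eta)R(\lambda-\lambda_i)$ in the first stage. The edge $e_i$ is never completed, since that would cost at least $\eta\Lambda c(e_i)\ge R\lambda$.

Some copy at $v_i$ receives first-stage spending of at most $R\lambda/L$. Postponing these purchases to the second stage costs at most $\Lambda R\lambda/L\le\eta$, and yields a split strategy for that copy. By (ii) for $I$, the original strategy therefore pays at least $\lambda_iR-\eta$ after the first stage in some scenario. Adding the two bounds gives (3.2).

Now let $k\to\infty$, $\eta\to0$ and $\lambda\to\exp(1/R)$. The ratio of (3.2) to (3.1) tends to $1/(1-\exp(-1/R))$, which tends to $\rho_T$ as $R\to\rho_{T-1}$. Rescaling the costs finishes the induction. □

The average in (i) is a solution of the natural LP. Together with Theorem 2.6, this gives the following.

**Corollary 3.2** *The integrality gap of the natural LP for $T$-stage robust min-cut is exactly $\rho_T$, even on trees with one terminal per scenario.*

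### 3.2 General Graphs

The Small-Set Expansion Hypothesis (SSEH) [11] states that for every $\eta>0$ there is a $\delta>0$ such that the following two cases are NP-hard to distinguish in a graph. Either some vertex set of volume $\delta$ has expansion at most $\eta$, or every such set has expansion at least $1-\eta$. We use a consequence proved by Raghavendra, Steurer and Tulsiani.

**Theorem 3.3** ([12, Theorem 3.5], rescaled) *Assume SSEH. Fix an integer $q\ge2$ and numbers $\delta\in(0,1/2)$ and $K>0$. Given an edge-weighted undirected graph $H$ with a positive probability measure $\mu$ on its vertices, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *The vertices can be partitioned into $q$ parts of measure $1/q$, such that the edges between parts have total weight at most $\delta$.*
- ***No:*** *For every set $U$ with $\delta\le\mu(U)\le1-\delta$, the edges leaving $U$ have total weight at least $K$.*

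In [12], $\mu$ is the normalized degree, and the weight in the Yes case is $O(\zeta)$ for an arbitrarily small $\zeta$. In the No case, the weight leaving $U$ is at least that of a Gaussian half-line of measure $\mu(U)$ at correlation $1-\zeta/2$, up to an arbitrarily small additive error. For the sets above this is $\Omega_\delta(\sqrt\zeta)$. Taking $\zeta$ small and rescaling the weights gives our form.

**Theorem 3.4** *Assume SSEH, and fix $T\ge2$ and $\varepsilon>0$. It is NP-hard to approximate $T$-stage robust min-cut with terminal sets on undirected graphs within $\rho_T-\varepsilon$.*

*Proof* Take the tree instance of Lemma 3.1 for some $R\in(\rho_T-\varepsilon,\rho_T)$. Let the tree have $m$ vertices, and let the list in (i) have $q\ge2$ strategies, with repetitions allowed. Both numbers are constants. Take $(H,\mu)$ from Theorem 3.3, with $K=R$ and a small $\delta$.

Replace each tree vertex $v\ne r$ by a copy of $H$. Its vertices are the pairs $(v,i)$ with $i\in V(H)$, and its edge costs are the weights of $H$. Let $(r,i)$ denote $r$ for every $i$. Replace each tree edge $e=uv$ by the edges $e^i=(u,i)(v,i)$, of cost $c(e)\mu(i)$. Keep the scenario tree, and replace each terminal by the vertex set of its copy of $H$.

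*Yes case.* In the first stage, buy the edges between parts in every copy of $H$. This costs at most $m\delta$. Then follow the $k$-th strategy of the list on the $k$-th part: whenever that strategy buys $e$, buy $e^i$ for all $i$ in the part.

A surviving path to $r$ would stay within one part, and would cross a copy of every edge on the corresponding tree path. So this strategy is feasible. By (i), it costs at most $1+m\delta$ in every scenario.

*No case.* Consider a strategy $(F_a)$ of worst-case cost $W<R$, and fix a scenario. For each tree vertex $v$, let $U_v$ be the set of $i$ such that $(v,i)$ is separated from $r$ at the end.

All edges leaving the set of separated vertices have been bought. Since inflation factors are at least 1, these edges have total cost below $R$. Hence every $\mu(U_v)$ is below $\delta$ or above $1-\delta$.

This measure is 1 at the terminal and 0 at $r$. So some edge $e=uv$ on the tree path between them has $\mu(U_u\setminus U_v)\ge1-2\delta$. Every $e^i$ with $i\in U_u\setminus U_v$ has been bought. It follows that
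$$\xi_a(e)=\frac{\mu\{i:e^i\in F_a\}}{1-2\delta}$$
defines a split strategy, of worst-case cost at most $W/(1-2\delta)$. By (ii), $W\ge(1-2\delta)R$.

The optimal values in the two cases thus differ by a factor of at least $(1-2\delta)R/(1+m\delta)$. For small $\delta$, this exceeds $\rho_T-\varepsilon$. □

**Corollary 3.5** *Assume SSEH, and fix $T\ge3$ and $\varepsilon>0$. With one terminal per scenario, $T$-stage robust min-cut on undirected graphs is NP-hard to approximate within $\rho_{T-1}-\varepsilon$.*

*Proof* Take the instance above for $T-1$ stages. Give each leaf $\ell$ one child for every terminal in $S_\ell$. Make the new inflation factor so large that any purchase in the last stage costs more than $R$. The strategies of cost below $R$ are then the same as before. □

## 4 Multistage Stochastic Min-Cut in Undirected Graphs

Following Golovin et al. [3], we use an approximate formulation in which a vertex is cut off entirely at one node of the scenario tree. The variable $\pi_a(v)$ is the extent to which $v$ is cut off at $a$.

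For a vector $\pi$ indexed by the nodes, let $\|\pi\|=\sum_aw_a|\pi_a|$. Consider the linear program
$$\begin{aligned}\min\ &\sum_{uv\in E}c(uv)\,\|\pi(u)-\pi(v)\|\\ \text{s.t. }\ &\sum_{a\preceq\ell}\pi_a(v)\le1&&\forall v,\ell,\ \text{with equality if }v\in S_\ell,\\ &\sum_{b\succeq a}w_b\,\pi_b(v)\le2w_a&&\forall v,a,\\ &\pi\ge0,\quad\pi(r)=0.\end{aligned}\tag{4.1}$$
The second family of constraints forbids postponing a vertex when cutting it off at $a$ would be much cheaper. These constraints keep the rounding loss from growing with $T$.

The program is not an exact relaxation, so we first compare its value with the optimum.

For a set $B$ of leaves we define numbers $g_a(B)$ and $q_a(B)$, from the leaves upward. At a leaf $\ell$, set $(g_\ell,q_\ell)=(w_\ell,0)$ if $\ell\in B$, and $(g_\ell,q_\ell)=(0,1)$ otherwise. At any other node $a$, with $b$ ranging over its children, set
$$y_a=\frac1{w_a}\sum_bg_b,\qquad g_a=w_a\min\{1,y_a\},\qquad q_a=\frac1{2\max\{1,y_a\}-1}.$$
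By induction, $g_a(B)$ is the least $w$-weight of a set of nodes in the subtree of $a$ that meets the path from $a$ to every leaf of $B$ in that subtree.

Let $\mathbf 1_a$ be the unit vector of node $a$. Define the vectors
$$\phi^a(B)=(1-q_a(B))\,\mathbf 1_a+q_a(B)\sum_b\phi^b(B),$$
where the sum over children is empty at a leaf.

**Lemma 4.1** *For every node $a$ and all sets $B,B'$ of leaves,*
$$\|\phi^a(B)\|\le2g_a(B),\tag{4.2}$$
$$\|\phi^a(B)-\phi^a(B')\|+6\,|g_a(B)-g_a(B')|\le8\,g_a(B\triangle B').\tag{4.3}$$

*Proof* Both statements are immediate at a leaf. Let $a$ be any other node, and assume that they hold for its children. We drop the index $a$, and use primes for quantities evaluated at $B'$.

Let $\Sigma=\sum_b\phi^b(B)$, so that $\|\Sigma\|\le2wy$. If $y\le1$, then $\|\phi\|=\|\Sigma\|\le2g$. If $y>1$, then $\|\phi\|\le w(1+q(2y-1))=2w=2g$. This proves (4.2).

For (4.3), suppose first that $g_a(B\triangle B')=w$. By (4.2), the left side is at most
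$$2(g+g')+6|g-g'|\le8\max\{g,g'\}\le8w .$$

Otherwise $g_a(B\triangle B')=\sum_bg_b(B\triangle B')$. By symmetry assume $y\le y'$, and put $Y=\max\{1,y\}$ and $Y'=\max\{1,y'\}$. We have
$$\phi-\phi'=(q-q')(\Sigma-\mathbf 1_a)+q'(\Sigma-\Sigma').$$
The first term has norm at most
$$\frac{2(Y'-Y)}{(2Y-1)(2Y'-1)}\cdot w(2Y+1)\le6w(Y'-Y).$$
Since $wY+g=w(1+y)$, we also have $w(Y'-Y)+|g'-g|=w(y'-y)$. The left side of (4.3) is therefore at most
$$\|\Sigma-\Sigma'\|+6w(y'-y)\le\sum_b\Big(\|\phi^b(B)-\phi^b(B')\|+6\,|g_b(B)-g_b(B')|\Big).$$
By the induction hypothesis, this is at most $8\sum_bg_b(B\triangle B')$. □

**Lemma 4.2** *The value of (4.1) is at most $8\,\mathsf{OPT}$, where $\mathsf{OPT}$ is the optimum of (1.2).*

*Proof* Fix an optimal strategy, and let $B_v$ be the set of scenarios in which it separates $v$ from $r$. The edge $uv$ is bought in every scenario of $B_u\triangle B_v$. So the nodes at which it is bought have total weight at least $g_o(B_u\triangle B_v)$, and
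$$\mathsf{OPT}\ge\sum_{uv\in E}c(uv)\,g_o(B_u\triangle B_v).$$

Set $\pi(v)=\phi^o(B_v)$. By (4.3), its objective value is at most $8\,\mathsf{OPT}$. It remains to check feasibility.

We have $\sum_{a\preceq\ell}\pi_a(v)=1-\prod_{a\preceq\ell}q_a(B_v)\le1$. Equality holds if $v\in S_\ell$, because then $\ell\in B_v$. The restriction of $\pi(v)$ to the subtree of $a$ is $\phi^a(B_v)$ times a factor in $[0,1]$, so its norm is at most $2w_a$ by (4.2). Finally, $B_r=\emptyset$ gives $\pi(r)=0$. □

We now round (4.1). A vertex will survive with the *square* of its fractional survival probability. The square cancels the denominators that conditioning introduces.

---

**Algorithm $\mathcal A_{\rm Und}$**

1. Solve (4.1). Set $s_a(v)=1-\sum_{b\prec a}\pi_b(v)$ and $\alpha_a(v)=\pi_a(v)/s_a(v)$, where $0/0=0$.
2. For each node $a$, draw $\theta_a$ uniformly from $(0,1)$, independently. *Mark* $v$ at $a$ if $\theta_a>(1-\alpha_a(v))^2$.
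3. Buy $uv$ at $a$ if exactly one of $u,v$ is marked at $a$, and neither is marked at any $b\prec a$.

**Fig. 2** Algorithm for multistage stochastic min-cut in undirected graphs

---

**Lemma 4.3** *For every edge $uv$,*
$$\sum_aw_a\Pr[uv\in F_a]\le6\,\|\pi(u)-\pi(v)\| .$$

*Proof* A vertex $v$ is unmarked at all $b\prec a$ with probability $\prod_{b\prec a}(1-\alpha_b(v))^2=s_a(v)^2$. So both $u$ and $v$ are unmarked there with probability at most $\min\{s_a(u),s_a(v)\}^2\le s_a(u)s_a(v)$. Independently, exactly one of them is marked at $a$ with probability at most $2|\alpha_a(u)-\alpha_a(v)|$. Hence
$$\begin{aligned}\Pr[uv\in F_a]&\le2\,|\pi_a(u)s_a(v)-\pi_a(v)s_a(u)|\\ &\le2\,|\pi_a(u)-\pi_a(v)|+2\pi_a(u)\,|s_a(u)-s_a(v)|\\ &\le2\,|\pi_a(u)-\pi_a(v)|+2\pi_a(u)\sum_{b\prec a}|\pi_b(u)-\pi_b(v)| .\end{aligned}$$
Multiply by $w_a$ and sum over $a$. The first terms contribute $2\|\pi(u)-\pi(v)\|$. By the second family of constraints in (4.1), the remaining terms contribute
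$$2\sum_b|\pi_b(u)-\pi_b(v)|\sum_{a\succ b}w_a\pi_a(u)\le4\,\|\pi(u)-\pi(v)\| .$$
□

**Theorem 4.4** *Algorithm $\mathcal A_{\rm Und}$ is a randomized 48-approximation for stochastic min-cut on undirected graphs, for any number of stages.*

*Proof* Fix a leaf $\ell$ and a path $P$ from a terminal $v\in S_\ell$ to $r$. Some $a\preceq\ell$ has $\alpha_a(v)=1$, so $v$ is marked in this scenario. The root is never marked. At the first node $a\preceq\ell$ where any vertex of $P$ is marked, some edge of $P$ therefore has exactly one marked end, and it is bought.

The output is thus feasible. Lemmas 4.2 and 4.3 bound its expected cost by $48\,\mathsf{OPT}$. □

## 5 Multistage Stochastic Min-Cut in Directed Graphs

In this section we round the natural LP for (1.2). By the reduction in Section 1.1, the result also applies to undirected graphs. There it improves on Theorem 4.4 unless $T$ is very large.

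The idea is that each node faces a rent-or-buy decision, in which the rent is the cost incurred by its children.

For $j\ge2$, let $\beta_j=1/(\exp(\gamma_{j-1})-1)$, so that $\gamma_j=(1+\beta_j)\gamma_{j-1}$. For a set $B$ of leaves we define a probability $P_a(B)$ and a potential $Q_a(B)$. At a leaf, $P_\ell(B)$ is 1 if $\ell\in B$ and 0 otherwise, and $Q_\ell(B)=w_\ell P_\ell(B)$. At a node $a$ of height $j\ge2$, with $b$ ranging over its children, set
$$\begin{aligned}y_a(B)&=\min\Big\{\gamma_{j-1},\ \frac1{w_a}\sum_bQ_b(B)\Big\},\\ P_a(B)&=\beta_j\big(\exp(y_a(B))-1\big),\\ Q_a(B)&=(1+\beta_j)\,w_a\,y_a(B).\end{aligned}$$
These functions are nondecreasing in $B$ and vanish at $\emptyset$. Also $P_a(B)\le1$, with equality when $y_a(B)=\gamma_{j-1}$.

---

**Algorithm $\mathcal A_{\rm Dir}$**

1. Compute an optimal solution $x$ of the natural LP. Let $f_\ell(v)$ be the smaller of 1 and the distance from $v$ to $r$ under $\sum_{a\preceq\ell}x_a$.
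2. Draw $\theta$, and a number $\theta_a$ for each node, independently and uniformly from $(0,1)$. Let $B_v=\{\ell:f_\ell(v)>\theta\}$. Say that $a$ *fires for* $B$ if $\theta_a\le P_a(B)$.
3. Buy the arc $(u,v)$ at $a$ if $a$ fires for $B_u\cup B_v$ but not for $B_v$, and no $b\prec a$ fires for $B_u\cup B_v$.

**Fig. 3** Algorithm for multistage stochastic min-cut in directed graphs

---

**Lemma 5.1** *For every arc $e=(u,v)$ and every value of $\theta$,*
$$\sum_aw_a\Pr[e\in F_a\mid\theta]\le Q_o(B_u\cup B_v)-Q_o(B_v).$$

*Proof* Write $B=B_v$ and $C=B_u\cup B_v$. Define $D_a$ from the leaves upward by
$$D_a=w_a\big(P_a(C)-P_a(B)\big)+\big(1-P_a(C)\big)\sum_bD_b .$$
The left side of the lemma equals $D_o$. We show by induction that $D_a\le Q_a(C)-Q_a(B)$. At a leaf this holds with equality.

Let $a$ have height $j\ge2$. If $P_a(C)=1$, the second term of $D_a$ vanishes. If $P_a(C)<1$, then neither $y_a(B)$ nor $y_a(C)$ is truncated, so the induction hypothesis gives $\sum_bD_b\le w_a(y_a(C)-y_a(B))$.

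Let $P(y)=\beta_j(\exp(y)-1)$. This function is increasing and satisfies $P'+1-P=1+\beta_j$. In both cases, therefore,
$$D_a\le w_a\int_{y_a(B)}^{y_a(C)}\big(P'(y)+1-P(y)\big)\,dy=Q_a(C)-Q_a(B).$$
□

**Theorem 5.2** *Algorithm $\mathcal A_{\rm Dir}$ returns a strategy whose expected cost is at most $\gamma_T$ times the value of the natural LP.*

*Proof* Fix a leaf $\ell$, and call $v$ *covered* if some $a\preceq\ell$ fires for $B_v$. Every terminal in $S_\ell$ is covered, and $r$ is not. So every $S_\ell$–$r$ path contains an arc $(u,v)$ with $u$ covered and $v$ uncovered. This arc is bought at the first $a\preceq\ell$ that fires for $B_u\cup B_v$. The output is therefore feasible.

Sums and truncations preserve monotone submodularity, so $Q_o$ is monotone and submodular. For a nonnegative vector $f$ indexed by the leaves, let
$$\widehat Q(f)=\int_0^\infty Q_o(\{\ell:f_\ell>\theta\})\,d\theta$$
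be its Lovász extension. It is monotone, positively homogeneous and convex [9], and hence subadditive.

Let $L_a$ be the set of leaves in the subtree of $a$. For an arc $e=(u,v)$, the triangle inequality gives, coordinatewise,
$$\max\{f(u),f(v)\}\le f(v)+\sum_ax_a(e)\,\mathbf 1_{L_a}.$$
Averaging Lemma 5.1 over $\theta$, we obtain
$$\sum_aw_a\Pr[e\in F_a]\le\widehat Q\big(\max\{f(u),f(v)\}\big)-\widehat Q\big(f(v)\big)\le\sum_ax_a(e)\,Q_o(L_a).$$

If $a$ has height $j$, then $Q_a(L_a)\le\gamma_jw_a$. Each proper ancestor, of height $i$, multiplies this bound by at most $1+\beta_i$, because its other children contribute zero. Hence $Q_o(L_a)\le\gamma_Tw_a$. Multiplying by $c(e)$ and summing over the arcs completes the proof. □

## 6 Conclusions

On explicit scenario trees, the two objectives respond very differently to additional stages. Under SSEH, robust min-cut with terminal sets has approximation threshold $\rho_T=T/2+O(\log T)$ for every fixed $T$. From three stages on, the stochastic problem has a strictly smaller ratio, and on undirected graphs that ratio is bounded independently of $T$.

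Three questions remain open:

1. With one terminal per scenario in an undirected graph, we locate the robust threshold (under SSEH) only between $\rho_{T-1}$ and $\rho_T$. These differ by less than $0.6$.
2. The constant 48 has not been optimized.
3. We do not know whether the stochastic problem on directed graphs has a constant ratio independent of $T$.
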